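# Four Laws of Argument Addition and the Semantics That Obey Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Work on change in abstract argumentation usually fixes a semantics and asks what happens when an argument is added. We solve the converse problem for four laws of addition. An isolated argument joins every extension. An extension that the new argument does not attack is included in a new extension. A new extension that omits the new argument is included in an old one. Two arguments with the same attackers can be merged. We determine all the semantics for finite frameworks that obey these laws, assuming only that extensions are conflict-free and pairwise incomparable. No law mentions defense, yet the laws force every extension to be admissible. When self-attacks are allowed, the solutions are exactly the preferred semantics, the grounded semantics, its finite approximations, and the void semantics. Without self-attacks, the only further solutions are the stable semantics, its intersection with the grounded semantics, and the variants of these two that fall back on the grounded semantics or on one of its approximations. None of the four laws can be dropped.

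## 1. Introduction

An argumentation semantics selects the sets of arguments that can be accepted together. The grounded, preferred and stable semantics of Dung (1995) remain the standard choices, although many others have been proposed. Semantics are commonly compared by listing the principles that each satisfies (Baroni & Giacomin, 2007; van der Torre & Vesic, 2017). Such a list does not tell us whether other semantics, not yet invented, satisfy the same principles.

The same gap appears in the study of change. Cayrol, Dupin de Saint-Cyr and Lagasquie-Schiex (2010) examined the addition of one argument under the grounded and preferred semantics. They observed that the postulates of belief revision do not fit this operation, so that it needs principles of its own. Several of their results have the same form under both semantics. For instance, an extension survives the arrival of an argument that does not attack it.

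In this paper, we take such results as postulates and ask which semantics satisfy them. We use four laws. Three come from Cayrol et al. The fourth says that an argument with the same attackers as an existing argument has no effect beyond the attacks that it makes. We consider finite frameworks, and semantics whose extensions are conflict-free and pairwise incomparable. We do not assume admissibility, reinstatement, directionality, or the existence of extensions.

We obtain the complete list of solutions (Theorems 1 and 2). Under the four laws:

- Every extension is admissible. Dung's notion of defense is thus a consequence of the laws of change.
- A semantics that accepts some argument in one particular framework with five arguments is the preferred semantics.
- If self-attacks are allowed, and extensions exist and contain the arguments that they defend, then the semantics is grounded or preferred. These are precisely the two semantics studied by Cayrol et al.
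- On frameworks without self-attacks, the stable semantics is the only one that gives an extension to the cycle of length two and none to the cycle of length three.

Section 2 fixes the notation. Section 3 states the laws and presents semantics that satisfy them. Section 4 shows that there are no others. Section 5 discusses related work. The proofs are in Appendix A, and Appendix B gives the examples showing that the laws are independent.

## 2. Basic Concepts

**Definition 1 (Argumentation framework)** *A framework $\mathcal G=\langle\mathbf A,\mathbf R\rangle$ consists of a finite, possibly empty, set $\mathbf A$ of arguments, taken from a fixed infinite supply, and an attack relation $\mathbf R\subseteq\mathbf A\times\mathbf A$.*

We consider two domains. The domain $\mathbf D_0$ contains the frameworks in which no argument attacks itself, and $\mathbf D_1$ contains all frameworks. The letter $\mathbf D$ stands for either one.

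We write $\mathcal G+\mathcal H$ for a disjoint union. The framework $\mathcal C_2$ consists of two arguments $A$ and $B$ attacking each other, and $\mathcal C_3$ is a directed cycle of length three. An argument is *isolated* if it takes part in no attack. A set attacks an argument if one of its members does, and an argument attacks a set if it attacks one of its members.

**Definition 2 (Defense and classical extensions)** *Let $\mathcal S\subseteq\mathbf A$.*

- *$\mathcal S$ is conflict-free iff it attacks none of its members.*
- *$\mathcal S$ defends $X$ iff it attacks every attacker of $X$. We write $\mathcal F(\mathcal S)$ for the set of arguments defended by $\mathcal S$.*
- *A conflict-free set $\mathcal S$ is admissible iff $\mathcal S\subseteq\mathcal F(\mathcal S)$, complete iff $\mathcal S=\mathcal F(\mathcal S)$, and stable iff it attacks every argument outside $\mathcal S$.*
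- *The preferred extensions are the maximal admissible sets. The grounded extension is the least fixed point of $\mathcal F$.*

The following facts are the only earlier results that our proofs use.

**Proposition 1** *(Dung, 1995) In every finite framework:*

1. *The sets $\mathcal F^k(\varnothing)$ are admissible and increase with $k$. Their union, written $\mathcal F^\omega(\varnothing)$, is the grounded extension.*
2. *If an admissible set $\mathcal S$ defends $X$, then $\mathcal S\cup\{X\}$ is admissible.*
3. *The preferred extensions are the maximal complete sets, and each includes the grounded extension.*
4. *Every stable extension is preferred.*

Our general notion of semantics makes no reference to defense.

**Definition 3 (Semantics)** *A semantics on $\mathbf D$ assigns to each $\mathcal G\in\mathbf D$ a possibly empty family $\sigma(\mathcal G)$ of conflict-free sets, none of which is strictly included in another. Its members are the $\sigma$-extensions of $\mathcal G$. The semantics satisfies reinstatement iff every $\sigma$-extension contains all the arguments that it defends.*

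An unqualified "extension" will mean a $\sigma$-extension.

## 3. Laws of Change in Argumentation

We first state the laws. We then give semantics that satisfy them, and we examine the connections between the laws.

### 3.1 Definition

Throughout, $\mathcal G'$ is obtained from $\mathcal G$ by adding one argument $Z$ and a possibly empty set of attacks involving $Z$. Its characteristic function is $\mathcal F'$. On $\mathbf D_0$ the new argument cannot attack itself, as in the work of Cayrol et al. (2010). On $\mathbf D_1$ it can.

**Definition 4 (Twins, merging)** *Two distinct arguments are twins iff they have the same attackers. Suppose that $X$ and $Z$ are twins in $\mathcal G'$. Merging $Z$ into $X$ produces the framework $\mathcal G^*$ obtained from $\mathcal G$ by adding the attack $(X,Y)$ for every argument $Y$ of $\mathcal G$ attacked by $Z$. For a set $\mathcal S$ of arguments of $\mathcal G^*$, we put*
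$$\lambda(\mathcal S)=\begin{cases}\mathcal S\cup\{Z\}&\text{if }X\in\mathcal S,\\ \mathcal S&\text{otherwise.}\end{cases}$$

Merging does not leave $\mathbf D_0$, because an argument that attacks its twin also attacks itself.

**Definition 5 (Laws of argument addition)** *A semantics $\sigma$ on $\mathbf D$ is lawful iff the following hold for every addition with $\mathcal G'\in\mathbf D$.*

- **(I) Isolation.** *If $Z$ is isolated, then $\sigma(\mathcal G')=\{\mathcal E\cup\{Z\}:\mathcal E\in\sigma(\mathcal G)\}$.*
- **(M) Monotony.** *If $\mathcal E\in\sigma(\mathcal G)$ and $Z$ does not attack $\mathcal E$, then $\mathcal E$ is included in an extension of $\mathcal G'$.*
- **(W) Withdrawal.** *If $\mathcal E'\in\sigma(\mathcal G')$ and $Z\notin\mathcal E'$, then $\mathcal E'$ is included in an extension of $\mathcal G$.*
- **(T) Twins.** *If $Z$ is a twin of $X$, then $\sigma(\mathcal G')=\{\lambda(\mathcal E):\mathcal E\in\sigma(\mathcal G^*)\}$.*

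Cayrol et al. note law (I) after their Definition 7. Law (M) is given by their Proposition 10 for the grounded semantics and their Proposition 15 for the preferred semantics. Like the latter proposition, it applies to each extension separately. Law (W) is given, for the preferred semantics, by their Lemma 2. It says that a position never depends on the presence of an argument that it does not accept.

Law (T) links the addition of an argument to the addition of attacks. Suppose that two conclusions are drawn from the same assumptions and are open to exactly the same objections. One modeler may record two arguments, while another records a single argument carrying both conclusions. Law (T) asks that they reach the same outcome.

**Example 1** *Let $\mathcal G$ consist of $\mathcal C_2$ and an isolated argument $C$. Add $Z$ with the attacks $(B,Z)$ and $(Z,C)$. Then $Z$ is a twin of $A$, and $\mathcal G^*$ is $\mathcal G$ with the extra attack $(A,C)$. The preferred extensions of $\mathcal G^*$ are $\{A\}$ and $\{B,C\}$. Those of $\mathcal G'$ are $\{A,Z\}$ and $\{B,C\}$.*

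We also consider a stronger form of (M), which is not part of the definition of a lawful semantics. *Subgraph Monotony* requires the conclusion of (M) when several arguments are added at once, together with attacks involving them, provided that none of them attacks $\mathcal E$.

### 3.2 Semantics That Satisfy the Laws

We write $\mathsf{gr}$, $\mathsf{pr}$ and $\mathsf{st}$ for the grounded, preferred and stable semantics.

**Definition 6 (Approximations and combinations)**

- *The void semantics gives no extension to any framework.*
- *For $1\le k\le\omega$, $\mathsf{gr}_k(\mathcal G)=\{\mathcal F^k(\varnothing)\}$. In particular, $\mathsf{gr}_\omega=\mathsf{gr}$.*
- *$\mathsf{sg}(\mathcal G)=\mathsf{st}(\mathcal G)\cap\mathsf{gr}(\mathcal G)$. This semantics returns the grounded extension if it is stable, and nothing otherwise.*
- *$(\sigma\triangleright\tau)(\mathcal G)$ is $\sigma(\mathcal G)$ if this family is non-empty, and $\tau(\mathcal G)$ otherwise.*

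**Proposition 2** *Let $1\le k\le\omega$.*

- *On both domains, the void semantics, $\mathsf{gr}_k$ and $\mathsf{pr}$ are lawful and satisfy Subgraph Monotony.*
- *On $\mathbf D_0$, the semantics $\mathsf{st}$, $\mathsf{sg}$, $\mathsf{st}\triangleright\mathsf{gr}_k$ and $\mathsf{sg}\triangleright\mathsf{gr}_k$ are lawful.*

### 3.3 Connections between the Laws

No law follows from the others, even under strong additional assumptions.

**Proposition 3** *On each domain, and for each of the four laws, some semantics violates that law and satisfies the other three. It can be chosen so that every framework has an extension and every extension is complete.*

## 4. Characterizing Semantics by Argument Addition

We now prove the converse of Proposition 2. The main step shows that a single extension, in a single framework, commits a lawful semantics on all other frameworks.

### 4.1 Admissibility and Transfer

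**Proposition 4** *Every extension of a lawful semantics is admissible.*

We next measure how many rounds of defense an admissible set needs.

**Definition 7 (Rank, depth)** *Let $\mathcal S$ be admissible. Put $\mathcal S_0=\varnothing$ and $\mathcal S_{i+1}=\mathcal S\cap\mathcal F(\mathcal S_i)$. The rank of $X\in\mathcal S$ is the least $i$ such that $X\in\mathcal S_i$, or $\infty$ if there is none. The depth of $\mathcal S$ is the largest rank of its members. By convention, the empty set has depth $1$.*

**Example 2** *In the chain $X_1\to X_2\to\dots\to X_{2d-1}$, the stable extension $\{X_1,X_3,\dots,X_{2d-1}\}$ has depth $d$. In $\mathcal C_2$, the set $\{A\}$ has depth $\infty$, since its defense is circular.*

**Proposition 5 (Transfer)** *Let $\sigma$ be lawful on $\mathbf D$, and suppose that some framework has a $\sigma$-extension $\mathcal E$ of depth $d$. Then, in every framework of $\mathbf D$:*

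1. *every stable extension of depth at most $d$ is a $\sigma$-extension;*
2. *if $\mathcal E$ is not stable, every admissible set of depth at most $d$ is included in a $\sigma$-extension.*

So only two features of an extension matter: its depth, and whether it is stable.

### 4.2 Argument Addition without Self-Attacks

**Theorem 1** *A semantics on $\mathbf D_0$ is lawful if and only if it is one of the following:*

1. *the void semantics;*
2. *$\mathsf{pr}$;*
3. *$\mathsf{gr}_k$, with $1\le k\le\omega$;*
4. *$\mathsf{st}$, or $\mathsf{st}\triangleright\mathsf{gr}_k$ with $1\le k\le\omega$;*
5. *$\mathsf{sg}$, or $\mathsf{sg}\triangleright\mathsf{gr}_k$ with $1\le k<\omega$.*

Reinstatement excludes the finite values of $k$.

**Corollary 1** *Exactly five non-void semantics on $\mathbf D_0$ are lawful and satisfy reinstatement: $\mathsf{gr}$, $\mathsf{pr}$, $\mathsf{st}$, $\mathsf{sg}$ and $\mathsf{st}\triangleright\mathsf{gr}$.*

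### 4.3 Addition of Self-Attacking Arguments or of Subgraphs

The stable semantics satisfies (M) on $\mathbf D_0$ because a single new argument that does not attack a stable extension is either attacked by it or can join it. This fails for a self-attacking argument, and for an odd cycle added in one step.

**Theorem 2** *A semantics on $\mathbf D_1$ is lawful if and only if it is the void semantics, $\mathsf{pr}$, or $\mathsf{gr}_k$ with $1\le k\le\omega$. The same list gives the lawful semantics on $\mathbf D_0$ that satisfy Subgraph Monotony. In both cases, the only non-void solutions satisfying reinstatement are $\mathsf{gr}$ and $\mathsf{pr}$.*

### 4.4 Synthesis

Table 1 shows how the five semantics of Corollary 1 treat short cycles.

| Semantics | Extensions of $\mathcal C_2$ | Extensions of $\mathcal C_3$ | Extensions of $\mathcal C_2+\mathcal C_3$ | Lawful on $\mathbf D_1$ |
|---|---|---|---|---|
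| $\mathsf{pr}$ | $\{A\},\{B\}$ | $\varnothing$ | $\{A\},\{B\}$ | yes |
| $\mathsf{gr}$ | $\varnothing$ | $\varnothing$ | $\varnothing$ | yes |
| $\mathsf{st}$ | $\{A\},\{B\}$ | none | none | no |
| $\mathsf{sg}$ | none | none | none | no |
| $\mathsf{st}\triangleright\mathsf{gr}$ | $\{A\},\{B\}$ | $\varnothing$ | $\varnothing$ | no |

Table 1: The non-void lawful semantics on $\mathbf D_0$ with reinstatement. The entry $\varnothing$ means that the empty set is the only extension.

Each of the three classical semantics is therefore identified by a small test.

**Corollary 2**

- *On either domain, $\mathsf{pr}$ is the only lawful semantics that gives a non-empty extension to $\mathcal C_2+\mathcal C_3$.*
- *On $\mathbf D_0$, $\mathsf{st}$ is the only lawful semantics that gives an extension to $\mathcal C_2$ and none to $\mathcal C_3$.*
- *On either domain, $\mathsf{gr}$ is the only lawful semantics with reinstatement that gives the empty extension to $\mathcal C_2$.*

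The classification also constrains semantics whose extensions may be nested, such as the complete semantics.

**Corollary 3** *Suppose that a map assigns a family of conflict-free sets to each framework of $\mathbf D$ and satisfies the four laws. Then the maximal members of these families form one of the semantics of Theorem 1 (for $\mathbf D_0$) or Theorem 2 (for $\mathbf D_1$).*

## 5. Discussion and Future Works

Cayrol et al. (2010) derived properties of argument addition from the grounded and preferred semantics. Theorem 2 goes in the other direction: on $\mathbf D_1$, three of those properties, together with (T), reinstatement and the existence of extensions, give back exactly these two semantics. Every property that the two share is therefore a consequence of these postulates.

The classification also shows what any other semantics must give up. The semi-stable semantics (Caminada, 2006) and the CF2 semantics (Baroni, Giacomin, & Guida, 2005) accept arguments in $\mathcal C_2+\mathcal C_3$ without being the preferred semantics. The ideal semantics (Dung, Mancarella, & Toni, 2007) satisfies reinstatement and accepts nothing in $\mathcal C_2$ without being the grounded semantics. By Corollary 2, each of them breaks one of the laws, and so will any future proposal with the same features.

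The principle-based study of semantics was developed by Baroni and Giacomin (2007), who call our incomparability requirement I-maximality. Van der Torre and Vesic (2017) classify fifteen semantics by twenty-seven principles, and present this as groundwork for representation and impossibility results. Amgoud (2025) proves representation theorems in the different setting of semantics that evaluate the strength of arguments. Besnard and Doutre (2004) describe Dung's semantics by equations, and Baumann, Brewka and Ulbricht (2022) describe classical semantics through reducts and modularization. We know of no earlier work that determines all the extension-based semantics obeying laws of argument addition.

Several authors test given semantics against principles of change. Boella, Kaci and van der Torre (2009) and Rienstra, Sakama, van der Torre and Liao (2020) ask when an outcome persists after attacks or arguments are changed. Items 3 and 4 of Lemma 1 below are principles of this kind, which we derive from the laws. Kampik and Nieves (2021) study reference independence and variants of monotony under the addition of arguments.

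Some of our tools have close relatives elsewhere. Brass and Dix (1997) characterize semantics of logic programs by their invariance under program transformations, and this is the closest precedent for our method. Law (T) resembles independence of clones in voting (Tideman, 1987), and its use in reaching normal forms resembles state splitting in symbolic dynamics (Williams, 1973). Admissible sets of finite depth are the strongly admissible sets of Baroni and Giacomin (2007). Our ranks are a rescaling of the min-max numbering of Caminada and Dunne (2019).

We see three directions for further research:

1. Law (M) could be required only when $Z$ attacks no extension at all, as in Proposition 19 of Cayrol et al. Our proofs do not cover this weaker law.
2. The laws could be adapted to infinite frameworks or to collective attacks.
3. One could look for weakenings of (M) and (W) that characterize the semi-stable and ideal semantics.

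## Appendix A. Proofs

### Proofs Related to Section 3.2

**Proof of Proposition 2:** The void semantics satisfies all the conditions trivially.

*Law (I).* If $Z$ is isolated, then $\mathcal F'(\mathcal S)=\mathcal F(\mathcal S\setminus\{Z\})\cup\{Z\}$, and $Z$ takes part in no conflict. Law (I) follows for $\mathsf{gr}_k$, $\mathsf{pr}$, $\mathsf{st}$ and $\mathsf{sg}$.

*Law (T).* Let $\mathcal N(\mathcal S)$ be the set of arguments that $\mathcal S$ does not attack. Then $\mathcal F=\mathcal N\circ\mathcal N$. A set $\mathcal S$ is conflict-free iff $\mathcal S\subseteq\mathcal N(\mathcal S)$, and stable iff $\mathcal S=\mathcal N(\mathcal S)$.

For $Y\ne Z$, the set $\lambda(\mathcal S)$ attacks $Y$ in $\mathcal G'$ iff $\mathcal S$ attacks $Y$ in $\mathcal G^*$. Moreover, it attacks $Z$ iff it attacks $X$. Writing $\mathcal N'$ and $\mathcal N^*$ for the functions of $\mathcal G'$ and $\mathcal G^*$, we get
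$$\mathcal N'(\lambda(\mathcal S))=\lambda(\mathcal N^*(\mathcal S)).\tag{1}$$
The map $\lambda$ preserves and reflects inclusion, and $\lambda(\varnothing)=\varnothing$. Every value of $\mathcal N'$ contains both twins or neither, so it lies in the range of $\lambda$. Hence $\lambda$ matches the sets $\mathcal F^k(\varnothing)$, the stable sets and the complete sets of the two frameworks. Law (T) follows for $\mathsf{gr}_k$, $\mathsf{pr}$, $\mathsf{st}$ and $\mathsf{sg}$.

*Laws (M) and (W) for $\mathsf{gr}_k$ and $\mathsf{pr}$.* These arguments follow Cayrol et al. (2010). Let $\mathcal G'$ be obtained by adding any number of arguments to $\mathcal G$. For $\mathcal S$ and $X$ in $\mathcal G$:

> (∗) If $\mathcal S$ defends $X$ in $\mathcal G'$, it defends $X$ in $\mathcal G$. The converse holds if no new argument attacks $X$.

So an admissible set of $\mathcal G$ attacked by no new argument is admissible in $\mathcal G'$. Likewise, an admissible set of $\mathcal G'$ containing no new argument is admissible in $\mathcal G$. This gives Subgraph Monotony and (W) for $\mathsf{pr}$.

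If no new argument attacks $\mathcal F^k(\varnothing)$, then (∗) and induction give $\mathcal F^i(\varnothing)\subseteq\mathcal F'^i(\varnothing)$ for all finite $i\le k$. If $\mathcal F'^k(\varnothing)$ contains no new argument, they give the opposite inclusions. This proves the same two properties for $\mathsf{gr}_k$.

*Laws (M) and (W) for $\mathsf{st}$ and $\mathsf{sg}$ on $\mathbf D_0$.* Let $\mathcal E$ be stable in $\mathcal G$ and not attacked by $Z$. If $\mathcal E$ attacks $Z$, it is stable in $\mathcal G'$. Otherwise $\mathcal E\cup\{Z\}$ is stable in $\mathcal G'$, and $\mathcal E$ defends $Z$. In the other direction, a stable extension of $\mathcal G'$ without $Z$ is stable in $\mathcal G$. This settles $\mathsf{st}$.

Suppose that the initial extension is also grounded. By the laws for $\mathsf{gr}$, and because the grounded extension contains what it defends, the stable extension just obtained is included in the grounded extension of its framework. The two are then equal, which settles $\mathsf{sg}$.

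*Combinations.* Given one or more maps satisfying the laws, select in each framework the maximal members of the union of their values. The resulting map satisfies (M) and (W), which only require inclusions. It satisfies (I) and (T) because the maps $\mathcal E\mapsto\mathcal E\cup\{Z\}$ and $\lambda$ preserve and reflect inclusion. Every stable extension includes $\mathcal F^k(\varnothing)$, so $\mathsf{st}\triangleright\mathsf{gr}_k$ and $\mathsf{sg}\triangleright\mathsf{gr}_k$ arise in this way. □

### Proofs Related to Section 4.1

From now on, $\sigma$ is lawful on $\mathbf D$.

Let $\mathcal T$ be a set of existing arguments. To *give $X$ a twin $Z$ with targets $\mathcal T$* means to add a new argument $Z$ that attacks the members of $\mathcal T$, is attacked by the attackers of $X$, and attacks itself iff $X\in\mathcal T$. Then $X$ and $Z$ are twins. Merging $Z$ into $X$ yields the initial framework with the attacks $\{X\}\times\mathcal T$ added.

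**Lemma 1** *Let $\mathcal E\in\sigma(\mathcal G)$.*

1. *The semantics $\sigma$ is invariant under renaming of arguments.*
2. *Every unattacked argument of $\mathcal G$ belongs to $\mathcal E$.*
3. *If an attack $(X,Y)$ with $Y\notin\mathcal E$ is added, and the result is in $\mathbf D$, then $\mathcal E$ is included in an extension of the result.*
4. *If an attack $(X,Y)$ with $X\notin\mathcal E$ is removed, then $\mathcal E$ is included in an extension of the result.*
5. *If the added argument $Z$ attacks nothing, then $\mathcal E$ or $\mathcal E\cup\{Z\}$ is an extension of $\mathcal G'$.*

**Proof of Lemma 1:**

1. Give $X$ a twin $Z$ with the same targets as $X$. Merging $Z$ into $X$ gives $\mathcal G$, and merging $X$ into $Z$ gives $\mathcal G$ with $X$ renamed $Z$. Apply (T) to both merges. Every renaming is a composition of such steps through fresh names.
2. Give the unattacked argument $X$ a twin $Z$ with no targets. By (T), $\lambda(\mathcal E)$ is an extension. As $Z$ is isolated, (I) gives $Z\in\lambda(\mathcal E)$, so $X\in\mathcal E$.
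3. Give $X$ a twin with targets $\{Y\}$. Apply (M), and then merge the twin into $X$ using (T).
4. Remove the attack and give $X$ a twin $Z$ with targets $\{Y\}$. Merging $Z$ into $X$ restores $\mathcal G$, so $\lambda(\mathcal E)=\mathcal E$ is an extension of the framework containing $Z$. Apply (W) to $Z$.
5. By (M), $\mathcal E\subseteq\mathcal E'$ for some $\mathcal E'\in\sigma(\mathcal G')$. We show that $\mathcal E'\setminus\{Z\}$ is included in an extension of $\mathcal G$. Incomparability then gives $\mathcal E'\setminus\{Z\}=\mathcal E$.

   If $Z\notin\mathcal E'$, apply (W). Otherwise remove the attacks on $Z$ one at a time using item 4. This is allowed because each successive extension contains $Z$, and hence none of its attackers. At the end $Z$ is isolated, and (I) applies. □

**Proof of Proposition 4:** Suppose that $B$ attacks an extension $\mathcal E$ and is not attacked by $\mathcal E$. Add an unattacked argument $Z$ that attacks every old argument outside $\mathcal E\cup\{B\}$. By (M) and Lemma 1.2, some extension includes $\mathcal E\cup\{Z\}$.

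An extension containing $Z$ contains none of its targets. So (W) lets us remove these targets one at a time, always keeping an extension that includes $\mathcal E\cup\{Z\}$. Such an extension omits $B$, which attacks $\mathcal E$.

After these removals, the only possible attacker of $B$ is $B$ itself. If that attack is present, remove it using Lemma 1.4. Now $B$ is unattacked, so by Lemma 1.2 some extension includes $\mathcal E\cup\{B\}$. This set is not conflict-free, a contradiction. □

We will repeatedly use the following consequence of Proposition 4:

> (†) A preferred extension that is included in a $\sigma$-extension is itself a $\sigma$-extension.

For an admissible set $\mathcal S$ of $\mathcal G$, let $\mathcal G_{\mathcal S}$ be the restriction of $\mathcal G$ to $\mathcal S$ and the arguments that $\mathcal S$ attacks. It contains all the attackers of $\mathcal S$. The set $\mathcal S$ is stable in $\mathcal G_{\mathcal S}$, and its ranks there are the same as in $\mathcal G$.

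The next two lemmas let us replace the rest of the framework by a separate copy of $\mathcal C_3$, and then go back.

**Lemma 2** *If $\mathcal E\in\sigma(\mathcal G)$ is not stable, then $\mathcal E\in\sigma(\mathcal G_{\mathcal E}+\mathcal C_3)$.*

**Proof of Lemma 2:** Let $\mathcal U$ be the non-empty set of arguments outside $\mathcal G_{\mathcal E}$, and choose $U\in\mathcal U$. Add an argument $P$ with the single attack $(U,P)$. Then add $Q$ with the attacks $(U,Q)$ and $(P,Q)$. Neither $\mathcal E\cup\{P\}$ nor $\mathcal E\cup\{Q\}$ attacks $U$, so neither is admissible. By Lemma 1.5 and Proposition 4, $\mathcal E$ remains an extension after each addition.

Next add $Z$, attacked only by $Q$, and attacking $P$ and every member of $\mathcal U$. We claim that $\mathcal E$ is preferred in this framework, and remains so if any subset of $\mathcal U$ is removed. It is still admissible. Let $\mathcal S\supseteq\mathcal E$ be admissible.

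- If $Q\in\mathcal S$, then $\mathcal S$ attacks $P$, so it contains $U$ or $Z$. Both conflict with $Q$. Hence $Q\notin\mathcal S$.
- Therefore $\mathcal S$ does not attack $Z$, so it contains neither $P$ nor a member of $\mathcal U$.
- Therefore $\mathcal S$ does not attack $Q$, so $Z\notin\mathcal S$.

All other arguments outside $\mathcal E$ are attacked by $\mathcal E$. Thus $\mathcal S=\mathcal E$, as claimed.

By (M) and (†), $\mathcal E$ is an extension after the addition of $Z$. By (W) and (†), it remains one while the members of $\mathcal U$ are removed one at a time. What is left is $\mathcal G_{\mathcal E}$ and the separate cycle $P\to Q\to Z\to P$. □

**Lemma 3** *Let $\mathcal S$ be admissible in $\mathcal G\in\mathbf D$. If $\mathcal S\in\sigma(\mathcal G_{\mathcal S}+\mathcal C_3)$, then $\mathcal S$ is included in an extension of $\mathcal G$.*

**Proof of Lemma 3:** Write the cycle as $P\to Q\to Z\to P$, with names not used in $\mathcal G$. Add the missing arguments of $\mathcal G$ one at a time. Each comes with its interactions in $\mathcal G$ among the arguments then present, and with an extra attack from $P$.

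None of these arguments attacks $\mathcal S$. The cycle receives no attack from outside, so no admissible set meets it. Hence no admissible set attacks $P$ or contains a target of $P$. So $\mathcal S$ stays preferred, and by (M) and (†) it stays an extension.

Now remove $P$ using (W). We obtain an extension including $\mathcal S$ in the disjoint union of $\mathcal G$ and $Q\to Z$. It omits $Z$ by Proposition 4. Remove $Z$ using (W), and then $Q$ using (I). □

The following lemma is the core of the proof. Fix a framework $\mathcal K$ that is either empty or $\mathcal C_3$. A *pair* $(\mathcal H,\mathcal S)$ consists of a framework $\mathcal H\in\mathbf D$ and a stable extension $\mathcal S$ of $\mathcal H$. Its depth is that of $\mathcal S$. It is *good* if $\mathcal S\in\sigma(\mathcal H+\mathcal K)$. By Lemma 1.1, the names of the arguments do not matter.

**Lemma 4** *If one pair of depth $d$ is good, then every pair of depth at most $d$ is good.*

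**Proof of Lemma 4:** Call the members of the stable extension *in*, and the other arguments of $\mathcal H$ *out*. We list moves that preserve goodness. We then transform the given pair into a standard pair, and the standard pair into any pair of depth at most $d$.

**Step 1: the moves.** Within $\mathbf D$, each of the following moves turns a good pair into a good pair.

- (a) Add or remove an isolated in-argument.
- (b) Remove an out-argument, or add one that is attacked by some in-argument and attacks no in-argument.
- (c) Remove an attack whose source is out, or add an attack whose target is out.
- (d) Merge two twins, or undo a merge.

Indeed, each move preserves stability, by equation (1) in the case of (d). A stable extension of $\mathcal H$ is preferred in $\mathcal H+\mathcal K$, so (†) applies. Move (a) is then justified by (I), move (b) by (W) and (M), move (c) by Lemma 1.3 and 1.4, and move (d) by (T).

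Two further moves can be composed from these.

- (e) Suppose that $B$ and $B'$ are out, that every attacker of $B$ attacks $B'$, and that $B$ attacks an in-argument $A$. Add the attack $(B',A)$.
- (f) Suppose that two distinct in-arguments $A$ and $A'$ both attack $B$, and that every attacker of $A'$ attacks $A$. Remove the attack $(A,B)$.

For (e), give $B$ a twin $Z$ with targets $\{A\}$. This undoes a merge, and $Z$ is out. Using (c), let the remaining attackers of $B'$ attack $Z$. Now $Z$ is a twin of $B'$, and we merge it into $B'$.

For (f), remove the attack $(A,B)$ and give $A$ a twin $Z$ with targets $\{B\}$. Together these two changes undo a merge, and $Z$ is in. All its attackers are out. Using (c), remove the attacks on $Z$ from the arguments that do not attack $A'$. Now $Z$ is a twin of $A'$. Merging it into $A'$ adds no attack, since $A'$ already attacks $B$.

**Step 2: reduction to a standard pair.** If $d$ is finite, let $J=\{1,\dots,d\}$ and write $i\prec j$ for $i<j$. If $d=\infty$, let $J=\{\infty\}$ and declare $\infty\prec\infty$. The *standard pair* has in-arguments $A_j$ and out-arguments $B_j$ for $j\in J$, with the attacks
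$$(A_j,B_j)\ \text{ for } j\in J,\qquad (B_i,A_j)\ \text{ for } i\prec j.$$
We show that it is good.

In the given good pair, define the *level* of an out-argument as the least rank of the in-arguments that attack it. By Definition 7, every in-argument $A$ satisfies
$$\operatorname{rank}(A)=1+\max\{\operatorname{level}(B):B\text{ attacks }A\},\tag{2}$$
where $\max\varnothing=0$ and $1+\infty=\infty$. In this step, ranks and levels always refer to the initial pair. Begin by removing all attacks between out-arguments, using (c).

*Case $d=\infty$.* Remove all out-arguments of finite level. The in-arguments of finite rank become isolated, since all their attackers and targets had finite level. Remove them too. At least one in-argument remains, and by (2) each remaining one still has an attacker.

Let every in-argument attack every out-argument. The out-arguments are now twins, and we merge them into $B_\infty$. Every in-argument then has $B_\infty$ as its only attacker, so we merge the in-arguments into $A_\infty$. This is the standard pair.

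*Case $d<\infty$.* If the framework is empty, first add an isolated argument, of rank 1. By (2), all ranks from $1$ to $d$ now occur.

Using (c), let each out-argument of level $i$ be attacked by all in-arguments of rank at least $i$. These are then exactly its attackers. Merge the out-arguments of level $i$ into $B_i$. By (2), $B_i$ exists for every $i<d$. If $B_d$ is missing, add it using (b), attacked by the in-arguments of rank $d$.

An in-argument of rank $j$ is attacked only by arguments $B_i$ with $i<j$. If $j>1$, one of them is $B_{j-1}$, and every attacker of $B_{j-1}$ attacks each $B_i$ with $i<j$. So (e) lets all these $B_i$ attack it. The in-arguments of rank $j$ are now twins, and we merge them into $A_j$.

At this point, $B_i$ is attacked by the arguments $A_j$ with $j\ge i$. For $j>i$, every attacker of $A_i$ attacks $A_j$, so (f) removes $(A_j,B_i)$. This gives the standard pair.

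**Step 3: construction of an arbitrary pair.** Let $(\mathcal L,\mathcal S)$ be a pair of depth at most $d$, with names not used in the standard pair. For $X\in\mathcal S$, let $j(X)$ be its rank if $d$ is finite, and $\infty$ otherwise. For each out-argument $Y$ of $\mathcal L$, choose an attacker $c(Y)\in\mathcal S$ of least rank. Then
$$j(c(Y))\prec j(X)\quad\text{whenever } Y \text{ attacks } X\in\mathcal S \text{ in } \mathcal L.\tag{3}$$
This follows from (2) for finite $d$, and is trivial for $d=\infty$. Starting from the standard pair, proceed as follows.

1. For each $X\in\mathcal S$, give $B_{j(X)}$ a twin $B_X$ with the same targets. Each such change undoes a merge.
2. For each $X\in\mathcal S$, remove the attack $(A_{j(X)},B_X)$ and give $A_{j(X)}$ a twin, named $X$, with targets $\{B_X\}$. Again, each such change undoes a merge. Now $X$ is the only attacker of $B_X$, and for $X,X'\in\mathcal S$, the argument $B_{X'}$ attacks $X$ whenever $j(X')\prec j(X)$.
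3. Using (b), add each out-argument of $\mathcal L$, with only the attacks that it receives from $\mathcal S$ in $\mathcal L$.
4. Consider each attack $(Y,X)$ of $\mathcal L$ with $X\in\mathcal S$. By (3), $B_{c(Y)}$ attacks $X$. Its only attacker is $c(Y)$, which attacks $Y$. So (e) adds $(Y,X)$.
5. Remove all the arguments $B_j$ and $B_X$ using (b). The arguments $A_j$ are now isolated; remove them using (a). Finally, add the attacks between the out-arguments of $\mathcal L$ using (c).

The resulting good pair is $(\mathcal L,\mathcal S)$. □

**Proof of Proposition 5:** If $\mathcal E$ is stable, item 1 is Lemma 4 with $\mathcal K$ empty.

Suppose that $\mathcal E\in\sigma(\mathcal G)$ is not stable, and take $\mathcal K=\mathcal C_3$. By Lemma 2, $(\mathcal G_{\mathcal E},\mathcal E)$ is a good pair of depth $d$. Let $\mathcal S$ be admissible of depth at most $d$ in a framework $\mathcal H\in\mathbf D$. By Lemma 4, $(\mathcal H_{\mathcal S},\mathcal S)$ is good. By Lemma 3, $\mathcal S$ is included in an extension of $\mathcal H$. This proves item 2, and item 1 follows by (†). □

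### Proofs Related to Sections 4.2 to 4.4

**Lemma 5** *For finite $k\ge1$, $\mathcal F^k(\varnothing)$ is the largest admissible set of depth at most $k$. The grounded extension is the largest admissible set of finite depth. A stable extension has finite depth iff it is the grounded extension.*

**Proof of Lemma 5:** For every admissible $\mathcal S$, induction gives $\mathcal S_i\subseteq\mathcal F^i(\varnothing)$. For $\mathcal S=\mathcal F^k(\varnothing)$, equality holds for all $i\le k$. This proves the first statement, and the second follows because the framework is finite. The third follows because every stable extension includes the grounded extension. □

**Proof of Theorem 1:** The listed semantics are lawful by Proposition 2. Conversely, let $\sigma$ be lawful and non-void. Let $N$ be the set of depths of its non-stable extensions, taken over all frameworks.

If $\infty\in N$, then Proposition 5 and (†) show that every preferred extension is a $\sigma$-extension. By Proposition 4 and incomparability, $\sigma=\mathsf{pr}$.

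Assume from now on that $\infty\notin N$. Put $k=0$ if $N$ is empty, $k=\max N$ if $N$ is finite and non-empty, and $k=\omega$ otherwise. Let $\tau(\mathcal G)=\sigma(\mathcal G)\cap\mathsf{st}(\mathcal G)$. If $k=0$, then $\sigma=\tau$.

Suppose that $k\ge1$. In any framework, the depth of $\mathcal F^k(\varnothing)$ is at most some element of $N$. By Proposition 5, this set is included in an extension. By Lemma 5, every non-stable extension is included in $\mathcal F^k(\varnothing)$, and so equals it by incomparability. Such an extension cannot coexist with a member of $\tau(\mathcal G)$, which would strictly include it. Hence
$$\sigma=\tau\triangleright\mathsf{gr}_k\qquad(k\ge1).$$

It remains to examine the stable $\sigma$-extensions. There are three cases.

*Case 1: all of them have finite depth at most $k$.* Then $k\ge1$, because $\sigma$ is non-void and depths are positive. By Lemma 5, each stable $\sigma$-extension is included in $\mathcal F^k(\varnothing)$, and therefore equals it. So $\sigma=\mathsf{gr}_k$.

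*Case 2: one of them has depth $\infty$.* Then $\tau=\mathsf{st}$ by Proposition 5, and $\sigma$ is $\mathsf{st}$ or $\mathsf{st}\triangleright\mathsf{gr}_k$.

*Case 3: all of them have finite depth, and one has depth $d>k$.* In particular, $k$ is finite. By Proposition 5, the stable extension $\mathcal S$ of the chain in Example 2 is a $\sigma$-extension. Lengthen the chain by adding $X_{2d}$ and then $X_{2d+1}$. Each attacks nothing when it is added, so by (M) some extension of the longer chain includes $\mathcal S$.

By admissibility, this extension is $\mathcal S$ or $\mathcal S\cup\{X_{2d+1}\}$. The first is non-stable of depth $d>k$, which is impossible. The second is stable of depth $d+1$. Repeating the argument gives stable $\sigma$-extensions of arbitrarily large finite depth. By Proposition 5 and Lemma 5, $\tau=\mathsf{sg}$. So $\sigma$ is $\mathsf{sg}$ or $\mathsf{sg}\triangleright\mathsf{gr}_k$. □

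**Proof of Corollary 1:** For finite $k$, consider the disjoint union of $\mathcal C_3$ and a chain of $2k+1$ arguments. It has no stable extension, and $\mathcal F^k(\varnothing)$ defends the last argument of the chain without containing it. This excludes every semantics of Theorem 1 with a finite parameter $k$. The five remaining non-void semantics select complete sets, and Table 1 shows that they are distinct. □

**Proof of Theorem 2:** One direction is Proposition 2. For the other, the case analysis in the proof of Theorem 1 applies on both domains.

Let $\mathcal E$ be a stable $\sigma$-extension. On $\mathbf D_1$, add an argument whose only interaction is a self-attack, and apply (M). On $\mathbf D_0$, add a separate copy of $\mathcal C_3$, and apply Subgraph Monotony. In either case $\mathcal E$ remains preferred, so it remains a $\sigma$-extension by (†). Its depth is unchanged, but it is no longer stable.

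Thus the depth of every stable $\sigma$-extension belongs to $N$. Either $\infty\in N$ and $\sigma=\mathsf{pr}$, or Cases 2 and 3 are impossible and a non-void $\sigma$ is some $\mathsf{gr}_k$. Reinstatement excludes finite $k$ as in Corollary 1. □

**Proof of Corollary 2:** On the three frameworks of Table 1, every $\mathsf{gr}_k$ and every $\mathsf{sg}\triangleright\mathsf{gr}_k$ behaves like $\mathsf{gr}$. Every $\mathsf{st}\triangleright\mathsf{gr}_k$ behaves like $\mathsf{st}\triangleright\mathsf{gr}$. The statements now follow from the table, Theorems 1 and 2, and Corollary 1. □

**Proof of Corollary 3:** By the last paragraph of the proof of Proposition 2, the maximal members form a lawful semantics. □

## Appendix B. Independence of the Laws

The following examples prove Proposition 3 on both domains. In each of them, extensions always exist and are complete.

**Without (I).** Use $\mathsf{pr}$ if the framework has an unattacked argument. Otherwise use $\mathsf{gr}$, whose extension is then empty.

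Law (T) holds because merging preserves both the presence and the absence of unattacked arguments. Laws (M) and (W) are trivial for an empty extension. A non-empty extension contains an unattacked argument. Under the hypothesis of either law, this argument remains present and unattacked, so $\mathsf{pr}$ is used on both sides. Law (I) fails when an isolated argument is added to $\mathcal C_2$.

**Without (M), and without (W).** Let $\sigma_1$ use $\mathsf{gr}$ on frameworks with an odd directed cycle and $\mathsf{pr}$ on the others. Let $\sigma_2$ make the opposite choice.

A framework has an odd cycle iff it has a closed walk of odd length. Merging maps closed walks to closed walks of the same length. Conversely, a closed walk of the merged framework can be lifted: at each visit to the merged argument, choose a twin that makes the next attack. The incoming attack is available because the twins have the same attackers. So both semantics satisfy (T). They also satisfy (I), since an isolated argument lies on no cycle.

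Removing an argument creates no odd cycle, adding one destroys none, and every preferred extension includes the grounded extension. Hence $\sigma_1$ satisfies (W), and $\sigma_2$ satisfies (M).

Now add to $\mathcal C_2$ an argument $Z$ with the attacks $(A,Z)$ and $(Z,B)$. This creates an odd cycle. In both frameworks $\{A\}$ is preferred and the grounded extension is empty. So $\sigma_1$ violates (M), and $\sigma_2$ violates (W).

**Without (T).** Consider the conflict-free sets that can be listed as $X_1,\dots,X_m$ so that $\{X_1,\dots,X_i\}$ defends $X_i$ for each $i$. Take the maximal such sets as extensions.

These sets are admissible, and the maximal ones are complete by Proposition 1.2. Law (I) is immediate, and (M) and (W) follow from (∗). The set $\{A\}$ is an extension of $\mathcal C_2$ of depth $\infty$, whereas the only extension of the directed cycle of length four is empty. Since that cycle has stable extensions, Proposition 5 shows that the semantics is not lawful. Hence it violates (T). □
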